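# Gossiping without Wasted Calls

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how quickly $n$ users can exchange pieces of information when, in every slot, each user calls a uniformly random other user, sees what it holds, and downloads at most one piece. A user may serve several callers at once. For all-to-all exchange, where each user starts with its own piece, Sanghavi, Hajek and Massoulié showed that their ADVOCATE protocol finishes in $n+O(\log n)$ slots. We show that it takes exactly $n-1$ slots with probability tending to $1/e$, and exactly $n$ slots with probability tending to $1-1/e$. We then construct a protocol, RESERVE, that takes $n-1$ slots with probability tending to one. Every one of its $n(n-1)$ random calls then delivers a new piece, so no further improvement is possible. We also consider $k\ge2$ pieces that start with equally many copies, at most one per user. We prove a lower bound for all pull protocols, even those with network coding and advance knowledge of the calls. A natural extension of ADVOCATE meets this bound up to an additive term that is bounded in probability, uniformly in all parameters.

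## 1 Introduction

In an unstructured peer-to-peer network, users do not choose their partners with care. They call one another at random, and some calls reach a user who has nothing new to offer. A central scheduler could avoid such calls. This paper asks how many of them a decentralized protocol must suffer.

For a single piece the cost of random calls is known precisely. Pushing was analyzed in [2, 3], and the doubly exponential final stage of pulling was exploited in [4]. Doerr and Kostrygin [5] showed that pulling takes $\log_2n+\log_2\ln n+O(1)$ slots in expectation.

For $k$ pieces the known bounds are coarser. Deb, Médard and Choute [6] showed that random linear network coding takes $O(k+\sqrt k\log k\log n)$ slots when the pieces start evenly spread over the users. Haeupler [7] improved this to $O(k+\log n)$ from any initial state, and showed that a well-mixed start speeds up dissemination. Fernandess and Malkhi [8] obtained order-optimal dissemination without coding. For all-to-all exchange by pulls, the sharpest bound we know of is Theorem 7 of Sanghavi, Hajek and Massoulié [1]: their uncoded protocol ADVOCATE takes $n+O(\log n)$ slots, against a trivial lower bound of $n-1$.

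We close this gap. We find the limiting distribution of the completion time of ADVOCATE, and modify the protocol so that it attains the trivial bound. We then show that, from any balanced initial state, no pull protocol can gain more than a bounded number of slots over ADVOCATE.

Section 2 describes the model. Section 3 gives the protocols and states the results. Section 4 contains the proofs for all-to-all exchange, and Section 5 those for balanced initial states. One technical lemma is proved in the appendix.

## 2 Framework

We use the model of [1] with two-sided pulls and soft constraints. There are $n$ users and $k$ pieces. In each slot $t=1,2,\ldots$ every user chooses a *target* uniformly among the other $n-1$ users, independently of everything else. It may download one piece that the target held at the start of the slot, and its choice may depend on the states of both users. A target serves all of its callers.

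Let $S_u(t)$ be the set of pieces held by user $u$ at time $t$, that is, after slot $t$. A user is *complete* when it holds all pieces. The *completion time* $T$ is the first time at which all users are complete. An incomplete user that gains no piece in a slot *wastes* that slot. In our protocols this happens exactly when its target $v$ satisfies $S_v\subseteq S_u$.

An initial state is *balanced* if $k\ge2$, each piece is held by exactly $a\ge1$ users, and no user holds more than one piece. *All-to-all exchange* is the case $k=n$, $a=1$. There each user needs $n-1$ downloads, so $T\ge n-1$ even if targets are assigned centrally.

"With high probability" means with probability tending to one as $n\to\infty$. We write $x=y\pm z$ for $|x-y|\le z$.

We use Chernoff's bounds in their sequential form. Suppose indicators are revealed one at a time. Let $X$ be their sum, and $\Sigma$ the sum of their conditional probabilities given the past. For $\mu>0$ and $0<\epsilon\le1$,

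$$P[X\le(1-\epsilon)\mu,\ \Sigma\ge\mu]\le e^{-\epsilon^2\mu/2},\qquad P[X\ge(1+\epsilon)\mu,\ \Sigma\le\mu]\le e^{-\epsilon^2\mu/3}.\tag{1}$$

These follow in the usual way from the supermartingale $\exp(\lambda X-(e^\lambda-1)\Sigma)$.

## 3 Our Results: Protocols and their Completion Times

We begin with all-to-all exchange. Piece $u$ denotes the initial piece of user $u$. The protocol of [1] is the following.

> ADVOCATE: Each user advocates its initial piece. A caller that lacks the piece advocated by its target downloads that piece. Otherwise it downloads a uniformly random piece among those that the target has and it lacks, if there is one.

**Theorem 1** *In all-to-all exchange under ADVOCATE, as $n\to\infty$,*

$$P[T=n-1]\to e^{-1},\qquad P[T=n]\to1-e^{-1}.$$

*With high probability no slot other than slot $n-1$ is wasted by any user. The number of users that waste slot $n-1$ converges in distribution to a Poisson variable with mean $1$.*

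Thus the whole network wastes about one call. The waste arises when two users lack the same final piece and one calls the other. It can be avoided if the users save different pieces for last.

> RESERVE: User $u$ reserves piece $u+1$, unless its first target is user $u+1$, in which case it reserves piece $u+2$. Indices are modulo $n$. In each slot it applies the ADVOCATE rule as though it already held its reserved piece. Only if this yields nothing does it download the reserved piece, when that piece is available and needed.

**Theorem 2** *In all-to-all exchange under RESERVE, $P[T=n-1]\to1$.*

So random calls and local decisions match the best centralized schedule exactly.

We now turn to general balanced states. Define

$$q=\max\Big\{1-\frac{ka}{n},\ \frac an\Big\},\qquad \tau=\log_2\frac{\ln n}{\ln(1/q)}.$$

Here $q$ is the fraction of users in the most common initial state. Since $1/n\le q<1$, we have $\tau\ge0$.

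Our lower bound covers *coded pull protocols*. In such a protocol each download is a string of the length of one piece, computed in any way from the data at the target. The choice of these functions may depend on all past and future calls. A user is complete when its data determine all the pieces.

**Theorem 3** *For every $\eta>0$ there is a constant $C$ such that, for all $n$, every balanced initial state and every coded pull protocol,*

$$P[T\ge k+\tau-C]\ge1-\eta.$$

We extend ADVOCATE by letting a user that starts empty advocate the first piece it receives. This rule resembles the coloring of nodes in [8]. It needs no knowledge of $n$, $k$ or $a$.

**Theorem 4** *For every $\eta>0$ there is a constant $C$ such that, for all $n$ and every balanced initial state, ADVOCATE satisfies*

$$P[T\le k+\tau+C]\ge1-\eta.$$

For example, if $k\le n/2$ pieces start at $k$ different users, the optimal pull time is

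$$k+\log_2(n/k)+\log_2\ln n+O(1).$$

From the evenly spread state of [6], where $ka=n$, it is $k+\log_2(\ln n/\ln k)+O(1)$. In both formulas the $O(1)$ term is bounded in probability. From balanced states, therefore, network coding saves only a bounded number of slots.

## 4 All-to-All Exchange

In this section we prove Theorems 1 and 2. The main step is to show that each user acquires its pieces in an almost uniformly random order, almost independently of any few other users.

### 4.1 An Auxiliary System

We treat the two protocols together. For ADVOCATE let $\theta=0$ and $R_u=\emptyset$. For RESERVE let $\theta=1$, and let $R_u$ consist of the piece reserved by $u$. No piece is reserved by more than two users. In slot 1 every user downloads an unreserved piece. For $t\ge1$ put $Q_u(t)=S_u(t)\cup R_u$, and let $M_u(t)$ be its complement.

We change the dynamics in two ways. First, if the target $v$ of user $u$ has $M_u\cap S_v=\emptyset$, then $u$ receives a uniformly random piece of $M_u$ as a *gift*. Every user now has

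$$|Q_u(t)|=\sigma_t:=t+1+\theta,\qquad |M_u(t)|=r_t:=n-\sigma_t.$$

We run the system until time $t_*=n-2-\theta$, when $r_t=1$. Given the state at time $t$, users acquire pieces independently, and $u$ acquires $p\in M_u$ with probability

$$\rho(u,p)=\frac1{n-1}\Big(1+\sum_{v\in Q_u\setminus\{u\}}\phi(v)\Big),\qquad
\phi(v)=\begin{cases}\mathbf 1\{p\in S_v\}/|M_u\cap S_v|,&M_u\cap S_v\ne\emptyset,\\ 1/r_t,&\text{otherwise.}\end{cases}\tag{2}$$

Let $\gamma=10^{-4}$ and $t_0=\lceil n^{1/5}\rceil$, and let $t_1$ be the last time with $r_t\ge n^{1-\gamma}$. Set

$$\epsilon_t=\begin{cases}\sigma_t,&1\le t<t_0,\\ n^{-1/20}(n/r_t)^{201},&t_0\le t\le t_1,\\ n^{-\gamma/2},&t_1<t<t_*.\end{cases}$$

Call the state at time $t$ *regular* if $r_t\rho(u,p)=1\pm\epsilon_t$ for all $u$ and all $p\in M_u$. The second change is that, in a slot beginning in an irregular state, every user $u$ instead receives an independent uniform piece of $M_u$.

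In the resulting *auxiliary system*, the acquisition probabilities are always $(1\pm\epsilon_t)/r_t$. It agrees with the real system until the first gift or irregular state. The probabilities below refer to the auxiliary system.

**Lemma 1** *Fix $l$ and $b$. Uniformly over $1\le t\le t_*$, distinct users $u_1,\ldots,u_l$, and sets of pieces $B_i$ with $|B_i|\le\min(b,r_t)$,*

$$P[B_i\subseteq M_{u_i}(t)\ \forall i]=(1+o(1))\,P[B_i\subseteq M_{u_i}(1)\ \forall i]\ \prod_{i=1}^l\frac{\binom{r_t}{|B_i|}}{\binom n{|B_i|}}.$$

**Proof of Lemma 1:** Suppose the inclusions hold at time $s<t$. Since $r_s\ge|B_i|+1$, the conditional probability that they hold at time $s+1$ is

$$\prod_i\Big(1-\frac{|B_i|(1\pm\epsilon_s)}{r_s}\Big)=\big(1+O(\epsilon_s/r_s)\big)\prod_i\Big(1-\frac{|B_i|}{r_s}\Big).$$

The definition of $\epsilon_s$ gives $\sum_s\epsilon_s/r_s=o(1)$. The remaining factors telescope to $\prod_i\binom{r_t}{|B_i|}/\binom{r_1}{|B_i|}$, and $r_1=n-O(1)$. ∎

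### 4.2 Agreement with the Real System

**Lemma 2** *With high probability, all states before time $t_*$ are regular and no gift is made up to time $t_*$.*

**Proof of Lemma 2:** For $v\ne u$ and $p\ne u$ we follow the statistics

$$H_p=\#\{z:p\in Q_z\},\qquad I_{uv}=|Q_u\cap Q_v|,\qquad J_{up}=\#\{z\in Q_u\setminus\{u\}:p\in Q_z\}.$$

Time is divided into three phases.

**Phase I: $t<t_0$**

Since $\phi\le1$, we have $\rho\le\sigma_t/(n-1)$, so every state is regular.

Suppose $S_v(t)\subseteq Q_u(t)$, where $1\le t<t_0$. List the $2t$ targets chosen so far by $u$ and $v$. Call an entry *old* if it repeats an earlier entry or lies in $\{u,u+1,u+2,v,v+1,v+2\}$. The other entries are distinct pieces of $S_u(t)$. This set has $t+1$ elements and contains $u$. It also contains $v$, unless $v\in\{u+1,u+2\}$. So at least $t+1$ entries are old, or at least $t$ for these two values of $v$.

Each entry is old with conditional probability at most $x=(2t+6)/(n-1)$. Hence the expected number of gifts in slot $t+1$ is at most

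$$n4^t\Big(x^{t+1}+\frac{2x^t}{n-1}\Big)\le 2n4^tx^{t+1}.$$

The sum of these bounds over the phase is $O(1/n)$.

Up to time $t_0$, a given user acquires a given piece in a given slot with probability at most $2n^{-4/5}$. By (1), with high probability $H_p(t_0)\le n^{1/2}$ for all $p$.

Now define $I$ and $J$ with $S$ in place of $Q$, which changes them by at most 3. These versions start at zero, and each acquisition raises them by at most one. Reveal the acquisitions one user at a time. While the bound on $H$ holds, the conditional probabilities of an increase sum to $O(t_0n^{1/2}n^{-4/5})=o(1)$. By (1) with $\mu=\ln^2n$, with high probability, for all indices,

$$H_p(t_0)\le n^{1/2},\qquad I_{uv}(t_0),\ J_{up}(t_0)\le3\ln^2n.\tag{3}$$

**Phase II: $t_0\le t\le t_1$**

Here we follow the differential equation method [9]. Put $h=H-\sigma$, $i=I-\sigma^2/n$ and $j=J-\sigma^2/n$. We claim that with high probability, throughout the phase and for all indices,

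$$|h|\le\frac{\epsilon_tr_t}{50},\qquad|i|\le\frac{\epsilon_t\sigma_tr_t}{50n},\qquad|j|\le\frac{\epsilon_t\sigma_t}{10}.\tag{4}$$

In this phase $\epsilon_t$ is increasing, and

$$\frac{\epsilon_tr_t}n\ge n^{-1/20},\qquad\frac{\epsilon_tn}{r_t}\le n^{-1/40},\qquad\sum_{s=t_0}^{t-1}\epsilon_s\le\frac{\epsilon_tr_t}{200}.\tag{5}$$

Dropping time indices, the conditional expected increments in one slot are

$$E\Delta H=(n-H)\frac{1\pm\epsilon}r,\qquad E\Delta I=2(\sigma-I)\frac{1\pm\epsilon}r+O(1/r),$$

$$E\Delta J=\big((\sigma-J)+(H-J)\big)\frac{1\pm\epsilon}r+O(1/r).$$

In the last line, the first term counts users $z\in Q_u$ that acquire $p$. The second counts acquisitions by $u$ of a piece $z$ with $p\in Q_z$. The $O(1/r)$ terms cover simultaneous acquisitions and the exclusion of $z=u$.

As long as (4) holds, these formulas and (5) give

$$E\Delta h=-\frac hr\pm2\epsilon,\qquad E\Delta i=-\frac{2i}r\pm\frac{3\epsilon\sigma}n+O(1/r),\qquad E\Delta j=-\frac{2j}r\pm\Big(\frac\epsilon{40}+\frac{3\epsilon\sigma}n\Big).$$

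Solving these linear recursions expresses each of $h,i,j$ at time $t$ as a weighted sum of its value at $t_0$, the displayed errors, and martingale differences $\xi_s$. The weights are deterministic and lie in $[0,1]$.

By (5), the errors contribute at most a fraction $3/4+o(1)$ of the respective bounds in (4). By (3), the initial values contribute a fraction $o(1)$.

To bound the martingale term, set $\xi_s=0$ after the first failure of (4). Before that failure, $\Delta H$ is a sum of independent indicators with mean at most 2. Also $0\le\Delta I\le2$ and $0\le\Delta J\le1+\Delta H$. Thus $e^{|\xi_s|}$ has bounded conditional expectation, and so $E[e^{\lambda\xi_s}\mid\text{past}]\le e^{C\lambda^2}$ for $|\lambda|\le1$. It follows that the martingale term exceeds $\sqrt t\ln n$ in absolute value with probability $e^{-\Omega(\ln^2n)}$.

Each bound in (4) is at least $n^{-1/20}\sigma_t/50$, and $\sqrt t\ln n=o(n^{-1/20}\sigma_t)$. A union bound over times and indices proves the claim.

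Under (4), for all $v\ne u$,

$$|M_u\cap S_v|=\sigma-I_{uv}+O(1)=\frac{\sigma r}n\Big(1\pm\frac\epsilon{49}\Big).$$

In particular, no gift is possible. The number of nonzero terms $\phi(v)$ in (2) is $J_{up}+O(1)=\sigma^2/n\pm\epsilon\sigma/9$. Therefore

$$r\rho(u,p)=\frac{r+\sigma\pm\epsilon n/7}{n-1}=1\pm\epsilon,$$

and the state is regular.

**Phase III: $t>t_1$**

By (4) at time $t_1$, every piece is from now on absent from at most $2n^{1-\gamma}$ users. Let $b=10/\gamma$. For $\beta\le\min(b,r)$ and $u\ne v$, Lemma 1 gives

$$E\binom{|M_u\cap M_v|}\beta\le(1+o(1))\binom r\beta^2\Big/\binom n\beta.\tag{6}$$

If $r\ge4b$, then (6) with $\beta=b$ and Markov's inequality give

$$P[|M_u\cap M_v|\ge r/2]=O((r/n)^b)=O(n^{-10}).$$

So with high probability, throughout the phase and for all pairs, $|M_u\cap S_v|$ is either zero or at least $r/(4b)$. For $r<4b$ this is automatic.

Fix $u$ and put $x_v=|M_u\setminus S_v|$. Then $\sum_vx_v\le2rn^{1-\gamma}$. The preceding bound gives $\phi(v)\le1/r+4bx_v/r^2$. Also $\phi(v)\ge1/r$ whenever $p\in S_v$. Substituting in (2) yields $r\rho(u,p)=1+O(n^{-\gamma})$, so the state is regular.

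It remains to count gifts. We claim that for $t_1<t\le t_*$ and $u\ne v$,

$$P[M_u\cap S_v=\emptyset]=O\big((r/n)^\beta\big),\qquad\beta=\min(b,r).\tag{7}$$

If $M_u=M_v$, the variable in (6) equals $\binom r\beta$, so Markov's inequality bounds this case. The only other case is that $M_u\setminus M_v=R_v=\{p\}$ for some $p\in\{v+1,v+2\}$. Then there are $\binom{r-1}{\beta-1}$ sets $B$ of size $\beta-1$, not containing $p$, with $B\cup\{p\}\subseteq M_u$ and $B\subseteq M_v$. By Lemma 1, the expected number of such sets is $O\big(\binom r{\beta-1}(r/n)^\beta\big)$. Markov's inequality again gives (7).

Multiply (7) by $n$ and sum over $2\le r\le n^{1-\gamma}$. The expected number of gifts in this phase is $O(1/n)$. ∎

### 4.3 The Last Slots

By Lemma 2 we may start the real protocol at time $t_*$ from the state of the auxiliary system.

**Proof of Theorem 1:** At time $n-2$ each user $u$ lacks a single piece $\pi_u$. Lemma 1 shows that, for $l\le4$ distinct users and any pieces $p_i\ne u_i$,

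$$P[\pi_{u_i}=p_i\ \forall i]=(1+o(1))n^{-l}.$$

So, for distinct users,

$$P[\pi_u=\pi_v]\sim n^{-1},\qquad P[\pi_u=\pi_v=\pi_w]\sim n^{-2},\qquad P[\pi_u=\pi_v,\ \pi_w=\pi_z]\sim n^{-2}.$$

Given the state, users waste slot $n-1$ independently, with probabilities

$$z_u=\frac{\#\{v\ne u:\pi_v=\pi_u\}}{n-1}.$$

The three estimates give $E\sum_uz_u\to1$, $E(\sum_uz_u)^2\to1$ and $E\sum_uz_u^2=O(1/n)$. Hence $\sum z_u\to1$ and $\sum z_u^2\to0$ in probability.

For $0\le s\le1$, the generating function of the number of users that waste the slot is therefore

$$E\prod_u\big(1-(1-s)z_u\big)\to e^{-(1-s)}.$$

This is the Poisson limit. These users are the only incomplete ones at time $n-1$, and their number is bounded in probability. With high probability none of them calls another in slot $n$, so they all finish in that slot. ∎

**Proof of Theorem 2:** At time $n-3$ each user $u$ lacks its reserved piece and one other piece $\pi_u$. It wastes slot $n-2$ only if its target $v$ lacks the same two pieces. There are two ways for this to happen.

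- The reserved pieces coincide and $\pi_u=\pi_v$. This requires $v\in\{u-1,u+1\}$, and for each such $v$ it has probability $O(1/n)$ by Lemma 1.
- Each user's unreserved missing piece is the other's reserved piece. This has probability $O(n^{-2})$ for each $v$, again by Lemma 1.

So the expected number of users that waste slot $n-2$ is $O(1/n)$.

Suppose none does. Each user then lacks exactly one piece. For user $u$ this piece is $u+1$, unless its first target was $u+1$ or its target in slot $n-2$ lacked $\pi_u$. Let $Z$ be the number of users to which one of these exceptions applies. By (7) with $r=1$, we have $EZ=O(1)$.

At most $2Z^2$ ordered pairs of users lack the same piece. The conditional probability that anyone wastes slot $n-1$ is thus at most $2Z^2/(n-1)$, which tends to zero in probability. ∎

## 5 Balanced Initial States

In this section $c$ and $C$ denote positive constants that depend only on $\eta$ and may change between occurrences. We assume $\eta<1$.

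### 5.1 The Lower Bound

**Proof of Theorem 3:** Since $T\ge k-1$ and $\tau\le\log_2(n\ln n)$, we may assume that $n$ is large. Let $U_0$ be a set of $qn$ users with the same initial state. Let $U_{t+1}$ consist of the users of $U_t$ whose target in slot $t+1$ lies in $U_t$. At time $t$, the data of a user in $U_t$ depend on at most one piece, so it needs at least $k-1$ more downloads. Thus $U_t\ne\emptyset$ implies $T\ge t+k-1$.

Put $x_t=|U_t|/n$ and $K=2/\eta$. We first find deterministic $s\ge0$ and $x>0$ such that $x_s\ge x$ with probability at least $1-\eta/2$, and

$$\frac{2^s}{\ln(2/x)}\ge\frac c{\ln(1/q)}.\tag{8}$$

If $1-q>1/(2K)$, take $s=0$ and $x=q$. Otherwise take $x=1/2$ and the largest $s$ with $K2^s(1-q)\le1/2$. The expectation of $1-x_t$ at most doubles in each slot, so Markov's inequality gives the required probability. In both cases (8) follows from $\ln(1/q)\ge1-q$.

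Given $U_t$, the size of $U_{t+1}$ is binomial with mean $|U_t|(|U_t|-1)/(n-1)$. While $x_t\ge n^{-1/4}$, (1) gives $x_{t+1}\ge x_t^2/2$, except with probability $e^{-c\sqrt n}$.

Let $j$ be the largest nonnegative integer with $(x/2)^{2^j}\ge n^{-1/4}$, or zero if there is none. With probability at least $1-\eta$ we have $x_{s+j}\ge2(x/2)^{2^j}>0$. By (8), $s+j\ge\tau-C$. ∎

### 5.2 From a Typical User to the Slowest User

We now consider ADVOCATE. Let $L=\lfloor\log_2(n/(ka))\rfloor$, and shift time so that the process starts at time $-L$. Put $D=\lceil\ln^2k\rceil$. The following proposition, proved in Section 5.3, says that a typical user wastes few slots after time 0.

**Proposition 1** *For all sufficiently large $k$, there is an event $\mathcal E$ with $P[\mathcal E]\ge1-2\eta$ such that, for all $t\ge0$,*

$$\omega_t:=\frac1n\sum_uP[\mathcal E,\ u\text{ wastes slot }t+1]\ \le\ Ce^{-ct}+3k^{-5}+k^{-1/16}\,\mathbf 1\{t\ge k-2D\}.$$

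*For $k$ below any fixed $k_0$, the same holds with only the first term, with $c$ and $C$ depending also on $k_0$.*

To pass to the slowest user, we use the fact that a user can waste a slot only by calling someone at least as far behind. This gives a layered induction like the one for balanced allocations [10].

**Proof of Theorem 4:** Define the *deficit* of a user as $t-|S_u(t)|$, frozen when the user completes. It is at most zero at time 0, and rises by one in each wasted slot. A user with final deficit $d$ completes at shifted time $k+d$. Let $F_d$ be the fraction of users whose final deficit is at least $d$.

A deficit can rise from $d\ge0$ to $d+1$ in slot $t+1$ only if $d\le t<d+k$. The target must then be incomplete, with deficit at least $d$. If at most a fraction $g\le1$ of the users have deficit at least $d$ at time $t$, the conditional expected fraction making this transition is at most $g^2$. Therefore

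$$E[F_{d+1};\ \mathcal E,\ F_d\le g]\le\sum_{t=d}^{d+k-1}\min(g^2,\omega_t).\tag{9}$$

Let $g=e^{-y}$, where $y\ge Y$ for a large constant $Y$, and suppose $d\le y^2$. We bound the contributions to (9) of the three terms in Proposition 1, for large $k$.

- The first contributes at most $Cyg^2$.
- The second contributes at most $3k^{-4}\le3g^2$ if $y\le2\ln k$, and at most $kg^2$ otherwise.
- The third contributes at most $dg^2+2D\min(g^2,k^{-1/16})\le Cy^2g^2$. Indeed, $D\le Cy^2$ if $y\ge(\ln k)/40$, and $2Dk^{-1/16}\le g^2$ otherwise.

So the right side of (9) is at most $y^3g^2k^{\mathbf 1\{y>2\ln k\}}$. Starting from $d_0$ and $y_{d_0}\ge Y$ with $d_0\le y_{d_0}^2$, define

$$y_{d+1}=2y_d-4\ln y_d-\mathbf 1\{y_d>2\ln k\}\ln k.$$

For large $Y$ we have $y_{d+1}\ge1.4y_d$, so the condition $d\le y_d^2$ persists. By Markov's inequality,

$$P[\mathcal E,\ F_d\le e^{-y_d},\ F_{d+1}>e^{-y_{d+1}}]\le1/y_d.$$

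These probabilities sum to at most $3.5/Y\le\eta$.

Write $y_{d+1}=2y_d(1-\zeta_d)$. Then $\zeta_d\le0.3$, and geometric growth gives $\sum_d\zeta_d\le C$. Hence $y_d\ge c2^{d-d_0}y_{d_0}$. Once $y_d>\ln n$, the bound $F_d\le e^{-y_d}$ means that $F_d=0$. Thus, on $\mathcal E\cap\{F_{d_0}\le e^{-y_{d_0}}\}$ and outside an event of probability $\eta$, the unshifted completion time satisfies

$$T\le L+k+d_0+\max\{0,\log_2(\ln n/y_{d_0})\}+C.\tag{10}$$

It remains to start the induction. As in (9), for $d_0\ge1$,

$$E[F_{d_0};\mathcal E]\le\sum_{t=d_0-1}^{d_0+k-2}\omega_t.$$

Let $q_0<1/2$ be a sufficiently small constant.

*Case $q\ge q_0$.* Take $y_{d_0}=Y$ and $d_0=\lceil CY\rceil\le Y^2$. For large $k$ the last sum is at most $\eta e^{-Y}$, so the starting condition fails on $\mathcal E$ with probability at most $\eta$.

If $ka\le n/2$, then $q=1-ka/n$ and $\ln(1/q)\le2^{1-L}$. Otherwise $L=0$ and $\ln(1/q)\le\ln(1/q_0)$. Either way $2^L\ln(1/q)\le C$, so (10) gives $T\le k+\tau+C$.

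*Case $q<q_0$.* Here $L=0$, and $k\ge1/q-1$ is large. A user wastes slot $t+1$ only if its target started empty or started with one of the user's at most $t+1$ pieces. Hence $\omega_t\le2(t+2)q$. Together with Proposition 1, this gives

$$E[F_1;\mathcal E]\le Cq\ln^2(1/q)+k^{-1/20}\le q^{1/25}.$$

Take $d_0=1$ and $y_1=\ln(1/q)/50\ge Y$. The starting condition fails on $\mathcal E$ with probability at most $q^{1/50}\le\eta$. Again (10) gives $T\le k+\tau+C$.

This covers all $k\ge k_0$, for some $k_0=k_0(\eta)$. For $k<k_0$ we have $q\ge1/k_0$, and the argument of the first case applies with the last sentence of Proposition 1. The total failure probability is at most $4\eta$, and $\eta$ is arbitrary. ∎

### 5.3 The Waste of a Typical User

Call the piece that a user advocates its *label*. A caller always holds its target's label at the end of the slot. As with the primary collections of [1], this supplies independent samples of pieces.

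Let $N_p(t)$ be the number of users with label $p$, and put $W_p=kN_p(0)/n$. The next lemma is proved in the appendix.

**Lemma 3** *There is $K=K(\eta)\ge1$ such that, with probability at least $1-\eta$,*

$$\sum_pW_p^{-4/3}\le Kk,\qquad\text{and}\qquad\sum_pN_p(t)^2\le\frac{Kn^2}k\ \text{ for all }t.\tag{11}$$

We use three consequences of (11).

- Every piece has $W_p\ge(Kk)^{-3/4}$.
- By Jensen's inequality, any set of at least $\delta k$ pieces contains the labels of at least $\delta^2n/K$ users at time 0.
- By the Cauchy–Schwarz inequality, a set $B$ never contains the labels of more than $n\sqrt{K|B|/k}$ users.

For bounded $k$, let $\mathcal E$ be the event that the first inequality in (11) holds. A user lacking $p$ then acquires it with probability at least $W_p/k\ge c$ in each slot after time 0. This proves the last sentence of Proposition 1. From now on $k$, and hence $n$, is large.

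Let $\overline P$ denote probability averaged over ordered pairs of distinct users $u,v$. The expected number of nonempty users at most doubles in each slot. A user that is empty at time $-i$ has at most $i$ pieces at time 0. So, for integers $i\ge0$,

$$\overline P[|S_u(0)|>i]\le2^{-i}.\tag{12}$$

For $i>L$ the left side is zero.

**The good events**

Put $\delta_0=10^{-4}/(4K)$. A smaller constant $\delta$ will be chosen in the proof of Lemma 6. Set

$$\beta=\frac{\delta^2}{2K},\qquad t_2=\lfloor(1-3\delta_0)k\rfloor,\qquad t_3=k-2D,\qquad m_t=k+2D-t.$$

Let $M_u(t)$ be the set of pieces that $u$ lacks. A user is *late* at time $t$ if it has wasted more than $2D$ of the slots $1,\ldots,t$. A user that is not late has $|M_u(t)|\le m_t$.

For a user $u$ that is not late at time $t_2$, let $V_u$ be the set of users that at time $t_2$ have a label in $S_u(t_2)$. For $t\ge t_2$, define

$$f_p(t)=\min_u\frac1n\#\{z\in V_u:p\in S_z(t)\},$$

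where the minimum is over these users $u$. When $u$ calls a member of $V_u$, it chooses uniformly among the useful pieces. Hence a user that is not late at time $t\ge t_2$ and lacks $p$ acquires $p$ in the next slot with probability at least

$$f_p(t)/m_t.\tag{13}$$

Put $m_p^*=c_0k\min(1,W_p)^{5/4}$, where $c_0$ depends only on $K$ and is fixed in Lemma 5. For $0\le t\le t_3$, let $\mathcal E_t$ be the event that the following hold at all times $0\le s\le t$.

- **(E1)** The inequalities (11) hold, the second at time $s$.
- **(E2)** If $s\ge C_1$, then for each set $A$ of at most $(1-2\delta)k$ pieces, at most $\beta n/40$ users $z$ have $|S_z(s)\setminus A|<\beta s/2$. The constant $C_1$ is fixed in Lemma 4.
- **(E3)** At most $k^{-5}n$ users are late at time $s$.
- **(E4)** If $s\ge t_2$, then $f_p(s)\ge4/5$ for every $p$ with $m_s\le m_p^*$.

The event $\mathcal E_t$ is determined at time $t$. We take $\mathcal E=\mathcal E_{t_3}$. Below, $o(1)$ refers to $k\to\infty$.

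**Lemma 4** *For a suitable $C_1$, the probability that (E1) holds at time 0 and (E2) fails by time $t_3$ is $o(1)$. Moreover, for $0\le t\le(1-3\delta)k$,*

$$\overline P[\mathcal E_t,\ S_v(t)\subseteq S_u(t)]\le Ce^{-ct}.$$

**Proof of Lemma 4:** Condition on a state at time 0 satisfying (E1). For any set of at least $\delta k$ pieces, a target has a time-0 label in that set with probability at least $\beta$.

Let $P_z(s)\subseteq S_z(s)$ be the set of time-0 labels of the targets of $z$ in slots $1,\ldots,s$. These sets are independent over $z$. Fix $A$ as in (E2). While $|P_z\setminus A|\le\delta k$, each slot enlarges $P_z\setminus A$ with probability at least $\beta$. By (1), for $s\le k$,

$$P[|P_z(s)\setminus A|<\beta s/2]\le e^{-\beta s/8}.$$

A union bound over $A$ and over sets of users shows that (E2) fails at time $s$ with probability at most $4^ne^{-\beta^2sn/320}$. For large $C_1$, the sum over $s\ge C_1$ is at most $e^{-n}$.

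For the second claim we may assume $t\ge2C_1$. Put $\epsilon=\beta/40$ and $\ell=\lfloor c_1t\rfloor$, where $c_1=\min(\delta,\epsilon\beta/4,\epsilon^2/K)$. During the last $\ell$ slots up to time $t$ we build a set $B$, initially empty. In each slot we do the following.

1. Reveal the target of $v$. If it has a label outside $S_u\cup B$, add that label to $B$ and record a *gain*.
2. Reveal the download of $u$. If it lies in $B$, record a *loss*.

At the end $B\subseteq S_v(t)$. So $S_v(t)\subseteq S_u(t)$ requires at least as many losses as gains.

Suppose that (E1) and (E2) hold at the start of a slot, and that $|S_u|\le(1-2\delta)k$. A gain then has probability at least $\beta$. For a loss, one of three things must happen: the target of $u$ has a label in $B$; it is one of the exceptional users in (E2) for $A=S_u$; or a uniform choice among at least $\beta t/4$ pieces falls in $B$. A loss thus has probability at most

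$$2\sqrt{K\ell/k}+2\epsilon+\frac{4\ell}{\beta t}\le5\epsilon=\beta/8.$$

By (1),

$$\overline P[\mathcal E_t,\ |S_u(t)|\le(1-2\delta)k,\ S_v(t)\subseteq S_u(t)]\le2e^{-\beta\ell/24}.$$

Finally, (12) gives $\overline P[|S_u(t)|>(1-2\delta)k]\le2^{-\lfloor\delta k\rfloor}$. ∎

The next lemma shows that even pieces with few advocates become common in good time.

**Lemma 5** *There is $c_0=c_0(K)\le\delta_0$ such that, with probability $1-o(1)$, (E4) holds for as long as (E1) and (E3) do, up to time $t_3$.*

**Proof of Lemma 5:** We bound failures that occur while (E1) and (E3) hold. Since $m_{t_2}\le4\delta_0k$, a user $u$ that is not late at $t_2$ lacks the labels of at most $n/100$ users. Users with no label at $t_2$ are late. Hence $|V_u|\ge(0.99-k^{-5})n$.

Fix $p$ and put $w=\min(1,W_p)$. Note that $wn\ge cn^{1/4}$. In each slot, a user lacking $p$ calls an advocate of $p$ with probability at least $w/k$. By (1), at time $s_0=t_2+\lfloor\delta_0k\rfloor$ we have

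$$f_p(s_0)\ge x_0:=\delta_0w/10,$$

except with probability $ne^{-cn^{1/4}}$.

As long as $x_i<4/5$, define

$$s_{i+1}=s_i+\lfloor m_{s_i}/100\rfloor,\qquad x_{i+1}=x_i\Big(1+\frac{0.96-x_i}{100}\Big).$$

The growth factor is at least $1.0095$ while $x_i\le0.01$, and at least $1.0016$ afterwards. So the first index $i^*$ with $x_{i^*}\ge4/5$ satisfies

$$i^*\le\frac{\ln(1/w)}{\ln1.0095}+C(K).$$

Since $0.99\ge1.0095^{-5/4}$, there is $c_0=c_0(K)\le\delta_0$ with

$$m_{s_{i^*}}\ge2\delta_0k\,(0.99)^{i^*}\ge c_0kw^{5/4}=m_p^*\ge ck^{1/16}.$$

In particular, all these blocks end before $t_3$, and their lengths tend to infinity.

Suppose $f_p(s_i)\ge x_i$, but some $V_u$ contains fewer than $x_{i+1}n$ holders of $p$ at time $s_{i+1}$. Throughout the block, at least $(0.97-x_i)n$ members of $V_u$ are then not late and lack $p$. By (13), the conditional probabilities of their acquiring $p$ sum to at least

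$$(1-o(1))(0.97-x_i)x_in/100.$$

Yet fewer than $(0.96-x_i)x_in/100$ acquisitions occur. By (1), this has probability at most $e^{-cn^{1/4}}$. A union bound over users, pieces and blocks completes the proof. ∎

Let $\mathcal N_t$ be the event that $\mathcal E_t$ holds and neither $u$ nor $v$ is late at time $t$.

**Lemma 6** *For a sufficiently small $\delta$,*

$$\overline P[\mathcal N_t,\ S_v(t)\subseteq S_u(t)]\le k^{-20}\quad\text{for }D\le t\le t_3,\tag{14}$$

$$\overline P[\mathcal N_{t_3},\ M_u(t_3)\cap M_v(t_3)\ne\emptyset]\le k^{-1/16}.\tag{15}$$

**Proof of Lemma 6:** Condition on a state at time 0 satisfying (E1), and let $t_2\le t\le t_3$. Downloads of different pieces by one user in one slot are disjoint events, and different users act independently. So (13) and (E4) give, for every set $B$,

$$P[\mathcal N_t,\ B\subseteq M_u(t)\cap M_v(t)]\le\prod_{p\in B}\exp\Big(-2\sum_{s<t,\ m_s\le m_p^*}\frac4{5m_s}\Big)\le\prod_{p\in B}\psi_p^2,$$

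where $\psi_p=\min\{1,(2m_t/m_p^*)^{4/5}\}$. By (11),

$$\sum_p\psi_p^2\le\sum_p\psi_p^{4/3}\le\Big(\frac{2m_t}{c_0k}\Big)^{16/15}\sum_p\big(1+W_p^{-4/3}\big)\le\lambda_t:=C_2\,m_t\Big(\frac{m_t}k\Big)^{1/15}.$$

The constant $C_2$ depends only on $K$, and not on $\delta$. Summing over sets $B$ of size $b\ge1$ gives

$$P[\mathcal N_t,\ |M_u(t)\cap M_v(t)|\ge b]\le\lambda_t^b/b!\le(e\lambda_t/b)^b.\tag{16}$$

Since $m_{t_3}=4D$, the case $b=1$ proves (15).

Choose $\delta\le\delta_0$ with $4eC_2(4\delta)^{1/15}\le1/2$. For $t\le(1-3\delta)k$, (14) follows from Lemma 4. For larger $t$ we have $m_t\le4\delta k$. If $|S_u(0)|\le D$, then $|M_u(t)|\ge m_t-3D\ge m_t/4$. The inclusion $S_v\subseteq S_u$ then forces $|M_u\cap M_v|\ge\lceil m_t/4\rceil\ge D$. By (12) and (16), the probability in (14) is at most $2\cdot2^{-D}\le k^{-20}$. ∎

**Proof of Proposition 1:** We first control (E3). Suppose $\mathcal E_{\nu-1}$ holds for some $\nu\le t_3$, and a user is late at time $\nu$. Then it wasted at least three of the slots $D+1,\ldots,\nu$ while not yet late. There are two possibilities.

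- One of these calls was to a user that was not late. By (14), the expected fraction of users that ever make such a call is at most $k^{-19}$.
- At least three were to late users. While (E3) holds, a call reaches a late user with probability at most $2k^{-5}$. The expected fraction of users making three such calls is at most $(2k^{-4})^3$.

By Markov's inequality, the probability that (E3) fails at some time $\nu\le t_3$ with $\mathcal E_{\nu-1}$ holding is at most $9k^{-7}$. Considering the first time at which any condition fails, Lemmas 3, 4 and 5 now give $P[\mathcal E]\ge1-\eta-o(1)$.

The target in slot $t+1$ is independent of the past. For $t\le(1-3\delta)k$, Lemma 4 therefore gives $\omega_t\le Ce^{-ct}$.

Under (E3), at most a fraction $2k^{-5}$ of the pairs involve a late user. For the remaining $t\le t_3$, (14) thus gives $\omega_t\le3k^{-5}$.

After time $t_3$, a call is wasted only if the caller and the target lacked a common piece at time $t_3$. So (15) gives $\omega_t\le2k^{-5}+k^{-1/16}$. ∎

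## 6 Discussion

For two-sided pulls under soft upload constraints, we have

- found the limiting distribution of the all-to-all completion time of ADVOCATE,
- constructed an all-to-all protocol that wastes no call, with high probability, and
- determined the optimal pull time from every balanced state up to a term bounded in probability, with or without coding.

Theorems 1 and 2 rely on users never calling themselves, since such calls are always wasted. Our upper bounds do not apply when each user can serve only one caller per slot, or when all pieces start at a single source.

Advocacy enters the proofs by keeping any piece from becoming too rare. It would be interesting to know whether $T-n$ remains bounded in probability in all-to-all exchange when users simply download a uniformly random useful piece.

## 7 Appendix: Proof of Lemma 3

Let $Y(t)$ be the number of nonempty users. An empty user that calls a nonempty one inherits its label. Thus

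$$N_p(t+1)=N_p(t)+\mathrm{Bin}\big(n-Y(t),\ N_p(t)/(n-1)\big).$$

*The second inequality.* Put $Z_p=N_p/Y$. Given that $b$ users become nonempty in a slot, their labels are independent with distribution $Z$. The conditional expected increase of $\sum_pZ_p^2$ is therefore

$$\frac{b\sum_pZ_p(1-Z_p)}{(Y+b)^2}\le\frac1Y-\frac1{Y+b}.$$

So $\sum_pZ_p^2+1/Y$ is a nonnegative supermartingale, with initial value at most $2/k$. It ever exceeds $K/k$ with probability at most $2/K$. Since $N_p\le nZ_p$, the second inequality in (11) fails with at most this probability.

*The first inequality.* The process $2^{-t}Y(t)$ is also a supermartingale. Put $K'=2/\eta$, and let $\mathcal A$ be the event that $Y(-i)\le K'2^{-i}n$ for $1\le i\le L$. Then $P[\mathcal A]\ge1-\eta/2$. Define

$$\kappa_i=\max(0,1-K'2^{-i}),\qquad g_i(s)=s+\kappa_i(1-e^{-s}).$$

If the bound on $Y(-i)$ holds, the binomial recursion gives, for $s\ge0$,

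$$E[e^{-sN_p(-i+1)}\mid\text{past}]\le e^{-g_i(s)N_p(-i)}.$$

Hence $E[e^{-sN_p(0)};\mathcal A]\le e^{-aG(s)}$, where $G=g_L\circ\cdots\circ g_1$. The function $G$ is concave with $G(0)=0$, so $aG(s/a)\ge G(s)$.

Put $X=N_p(0)/(a2^L)$. For integers $0\le j\le L$, Markov's inequality yields

$$P[\mathcal A,\ X\le2^{-j}]\le\exp\big(1-G(2^{j-L})\big).\tag{17}$$

Let $s_0=2^{j-L}$ and $s_i=g_i(s_{i-1})$. For $i\le L-j$ we have $s_{i-1}\le2^{i-1+j-L}\le1/2$, and

$$s_i\ge2s_{i-1}\cdot\frac{1+\kappa_i}2\Big(1-\frac{s_{i-1}}2\Big).$$

The products of the last two factors over $i$ are bounded below by a positive constant. So $s_{L-j}\ge c$.

In the remaining $j$ steps, all but boundedly many increments of $s_i$ are at least a positive constant. The sum of $e^{-s_{i-1}}$ over these steps is therefore bounded. Each increment is also at least $1-K'2^{-i}-e^{-s_{i-1}}$. Consequently $s_L\ge j-C$, and (17) is at most $Ce^{-j}$.

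We always have $X\ge2^{-L}$ and $W_p\ge X/2$. Since $2^{4/3}<e$,

$$E[W_p^{-4/3};\mathcal A]\le C+C\sum_{j=0}^L2^{4j/3}e^{-j}\le C.$$

By Markov's inequality, the first inequality in (11) fails with probability at most $\eta/2+C/K$. Taking $K$ large proves the lemma. ∎
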